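# The Tightest Selection Criterion for Fitted Q-Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error guarantees for hyperparameter selection in fitted Q-evaluation (FQE) depend on the norm in which candidates are compared, and different norms have called for different algorithms. The norm is therefore one more hyperparameter. We eliminate it by showing that there is a single best guarantee. Among all sign-symmetric criteria that depend only on the joint law of the importance weight and a candidate's error, the smallest attainable one is their *maximal conditional covariance*. A polynomial-time algorithm with no hyperparameter attains it with an $\tilde O(n^{-1/2})$ remainder, and a lower bound matches it exactly, law by law. In particular, one run has the optimal off-policy factor in every rearrangement-invariant norm. For errors measured in the supremum norm, this factor is at most 2, however severe the distribution mismatch. As a by-product, we determine the optimal constant for regression aggregation in $L^p$ for every finite $p$.

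## 1 Introduction

Offline policy evaluation (OPE) estimates the value of a policy from logged data, and it is the usual way to tune offline reinforcement learning without a simulator. The evaluator must be tuned as well. For FQE (Le et al., 2019), one has to choose a regression model, its regularization and its optimizer.

Miyaguchi (2022) represented each configuration by an approximate Bellman operator $X$. His framework asks for an OPE error that is asymptotically at most $\min_X\mathcal C(X)$, where $\mathcal C$ is a *selection criterion*. His master bound supplies a criterion for each Banach space $\mathcal F$. It is roughly $\|w\|_{\mathcal F}\|\Delta X\|_{\mathcal F^*}$, where $w$ is the importance weight and $\Delta X$ is the error of the operator. He solved the case $\mathcal F=L^2$ by regret minimization (RM), and kernel spaces by kernel loss minimization (KLM). The case $\mathcal F=L^1$, where mismatch does not amplify the error at all, was reported as a failed attempt.

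This leaves the user to choose $\mathcal F$, and the right choice depends on the unknown $w$ and $\Delta X$. The framework thus raises two questions. Is there a tightest criterion? Can it be attained without tuning?

We answer both affirmatively for criteria that use no prior geometry on the state space. The tightest criterion is built from

$$\Gamma(w,e)=\sup_Z\big|\mathbb E\,\mathrm{Cov}(w,e\mid Z)\big|,$$

where $e$ is the candidate's error and $Z$ ranges over all finite partitions, possibly randomized. Our algorithm, Shifted Quantile Aggregation (SQA), attains it without estimating $w$, $e$ or $\Gamma$.

Section 2 fixes the setting. Section 3 characterizes the attainable criteria and derives the consequences shown in Table 1. Section 4 presents SQA for finite and infinite horizons, and shows that the choice of kernel can be removed too. Section 5 discusses earlier work and Section 6 concludes. The proofs are in the appendix.

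**Table 1.** Each guarantee has the form $CD\min_X\varepsilon(X)$ plus a remainder, where $C=\sum_{h\le H}\gamma^{h-1}$. Horizon and logarithmic factors in the remainder are omitted. The SQA rows hold simultaneously.

| Method | Off-policy factor $D$ | Error metric $\varepsilon(X)$ | Remainder |
|---|---|---|---|
| RM | $3\Vert w\Vert_2$ | $\Vert\Delta X\Vert_2$ | $\Vert w\Vert_2\,n^{-1/4}$ |
| KLM, chosen kernel $\kappa$ | $\Vert w\Vert_{\mathcal F_\kappa}$ | $\Vert\Delta X\Vert_{\mathcal F_\kappa^*}$ | $\Vert w\Vert_{\mathcal F_\kappa}n^{-1/4}$ |
| SQA, $\mathcal F=L^1$ | $D_{L^1}(w)\le2$ (optimal) | $\Vert\Delta X\Vert_\infty$ | $\Vert w\Vert_2\,n^{-1/2}$ |
| SQA, $\mathcal F=L^2$ | $\Vert w-1\Vert_2$ (optimal) | $\Vert\Delta X\Vert_2$ | $\Vert w\Vert_2\,n^{-1/2}$ |
| SQA, any invariant $\mathcal F$ | $D_{\mathcal F}(w)$ (optimal) | $\Vert\Delta X\Vert_{\mathcal F^*}$ | $\Vert w\Vert_2\,n^{-1/2}$ |
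| SQA, list of kernels | $0$ | none | $\min_\kappa\Vert w\Vert_{\mathcal F_\kappa}n^{-1/2}$ |

## 2 Preliminary

Let $\mathcal U=\mathcal S\times\mathcal A$ be an arbitrary measurable state-action space with an unknown data distribution $\mu$. We regard functions on $\mathcal U$ as random variables under $\mu$. All functions and operators are assumed measurable.

### 2.1 Offline Policy Evaluation

The environment is a Markov decision process with rewards in $[0,1]$ and a known initial distribution. The value of the target policy is $J(\pi)=\mathbb E^\pi\sum_{h=1}^H\gamma^{h-1}r_h$. We take $H<\infty$ unless stated otherwise. Put $C_h=\sum_{i=1}^h\gamma^{i-1}$ and $C=C_H$.

The data are $n$ independent transitions $(u,r,s')$ with $u\sim\mu$. We draw $a'\sim\pi(s')$ and write $u'=(s',a')$. The Bellman operator is $(B_\pi f)(u)=\mathbb E[r+\gamma f(u')\mid u]$. A function $Q$ gives the estimate $J(Q)=\mathbb E^\pi Q(s_1,a_1)$, whose error is $\Delta J(Q)=J(Q)-J(\pi)$.

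**Assumption 1.** The law $P_h$ of $(s_h,a_h)$ under $\pi$ has a density $w_h=dP_h/d\mu$ for every $h\le H$.

This assumption is in force throughout. For bounded functions $Q_0=0,Q_1,\dots,Q_H$,

$$\Delta J(Q_H)=\sum_{h=1}^H\gamma^{h-1}\,\mathbb E_\mu\big[w_h\,(Q_{H-h+1}-B_\pi Q_{H-h})\big].\tag{1}$$

Indeed, $\mathbb E_{P_h}B_\pi f=\mathbb E^\pi r_h+\gamma\mathbb E_{P_{h+1}}f$, so the sum telescopes.

### 2.2 Candidate Operators

We are given a set $\mathcal X$ of $K$ operators, fitted independently of the data. Like $B_\pi$, each maps $[0,c]$-valued functions to $[0,1+\gamma c]$-valued functions, which clipping can enforce. We write $\Delta X=X-B_\pi$ and $Q^X=X^H0$. The symbol $\sup_f$ denotes the supremum over $[0,C_{H-1}]$-valued functions. For any norm, $\|\Delta X\|=\sup_f\|\Delta Xf\|$.

### 2.3 Invariant Norms and Link Function

An *invariant norm* $\|\cdot\|_{\mathcal F}$ is a rearrangement-invariant Banach function norm over an atomless probability space. Its value at $g$ depends only on the law of $|g|$. The $L^p$, Orlicz and Lorentz norms are examples.

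We use three standard facts about such a norm and its associate norm $\|\cdot\|_{\mathcal F^*}$ (Bennett and Sharpley, 1988, Chapters 1 and 2).

- Conditional expectations are contractions.
- $|\mathbb E[ge]|\le\|g\|_{\mathcal F}\|e\|_{\mathcal F^*}$.
- $\|g\|_{\mathcal F}=\sup\{\mathbb E[ge]: e\text{ bounded},\ \|e\|_{\mathcal F^*}\le1\}$ for integrable $g$.

To cover weights that are merely integrable, we use a link function in the manner of Miyaguchi (2022):

$$\varphi_w(\rho)=\inf_{b\ge0}\big\{2\,\mathbb E(|w|-b)_++\rho\,\|\min(|w|,b)\|_2\big\}.$$

It is at most $\rho\|w\|_2$, and it tends to zero with $\rho$ for every integrable $w$. Truncating $w$ shows that $|\mathbb E[w\xi]|\le\varphi_w(\rho)$ whenever $|\xi|\le2$ and $\|\xi\|_2\le\rho$.

## 3 Theoretical Results

We first specify the guarantees to be compared, and then identify the smallest.

### 3.1 Attainable Criteria

**Definition 1 (Invariant criterion).** Let $\Psi$ assign a value in $[0,\infty]$ to each joint law of a pair $(w,e)$ with $w\ge0$, $\mathbb Ew=1$ and $e$ bounded. Suppose that $\Psi(w,-e)=\Psi(w,e)$. The associated criterion is

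$$\mathcal C_\Psi(X)=\sum_{h=1}^H\gamma^{h-1}\sup_f\Psi(w_h,\Delta Xf).$$

**Definition 2 (Attainability).** Fix $H$ and $\gamma$. We call $\Psi$ *attainable* if some estimator $\hat J$ satisfies

$$\mathbb E|\hat J-J(\pi)|\le\min_{X\in\mathcal X}\mathcal C_\Psi(X)+R_n$$

on every problem. Here $R_n\to0$, and $R_n$ may depend on the problem only through $K$ and the laws of $w_1,\dots,w_H$.

Three comments explain these definitions. First, invariance means that relabeling the states does not change the guarantee. No kernel or feature map is presupposed.

Second, the remainder must be independent of the state space, as it is for RM. Otherwise an estimator could ignore the candidates and learn a finite environment from scratch.

Third, unlike Miyaguchi (2022), we do not require $\mathcal C_\Psi(X)\ge|\Delta J(Q^X)|$. This enlarges the class and admits guarantees that improve on every candidate.

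### 3.2 The Tightest Criterion

**Definition 3 (Maximal conditional covariance).** For integrable $w$ and bounded $e$, let

$$\Gamma(w,e)=\sup_Z\big|\mathbb E\big[w\,(e-\mathbb E[e\mid Z])\big]\big|.$$

The supremum is over all finite-valued random variables $Z$ jointly distributed with $(w,e)$.

To interpret $\Gamma$, group the states by $Z$ and remove the candidate's average error within each group. Then $\Gamma$ is the largest bias that can remain under the target distribution.

**Theorem 1 (Tightest criterion).** *$\Gamma$ is attainable. Every attainable $\Psi$ satisfies $\Psi(w,e)\ge\Gamma(w,e)$ for all joint laws with $|e|\le1/4$. In particular, if $\Psi$ is positively homogeneous in $e$, then*

$$\Psi\text{ is attainable}\iff\Psi\ge\Gamma.$$

*Proof.* See Section A.3.

The algorithm behind the first claim is given in Section 4. The second claim rests on the following construction.

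**Proposition 2 (Lower bound for each joint law).** *Let $w\ge0$, $\mathbb Ew=1$ and $|e|\le1/4$, and let $Z$ be finite-valued. Fix $n$, $\epsilon\in(0,1)$, and $H\le\infty$ with $C<\infty$. There is a family of problems with two properties.*

1. *All members have the same initial distribution, transitions and two candidates. In each member, $w_h=\tilde w$ for all $h$, and one candidate satisfies $\Delta Xf=\sigma\tilde e$ for all $f$. Here $\sigma\in\{-1,1\}$, and $(\tilde w,\tilde e)$ has the law of $(w,e)$.*
2. *Every estimator satisfies, on some member,*

$$\mathbb E|\hat J-J(\pi)|\ge(1-\epsilon)\,C\,\big|\mathbb E[w(e-\mathbb E[e\mid Z])]\big|.$$

*Proof.* See Section A.2.

In these problems the weight and the error depend on neither $h$ nor $f$. The lower bound therefore does not rely on how Definition 1 combines time steps and inputs.

The construction also shows why one cannot compete with the candidates' actual OPE errors. Take $Z$ constant, $we=0$ and $\mathbb Ee\ne0$. One candidate is then exact wherever $\pi$ goes, yet every estimator has error close to $C|\mathbb Ee|$ or larger.

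### 3.3 All Invariant Norms at Once

Define

$$D_{\mathcal F}(w)=\sup_Z\big\|w-\mathbb E[w\mid Z]\big\|_{\mathcal F}.$$

**Proposition 3 (Optimal off-policy factors).** *For every invariant norm,*

$$\Gamma(w,e)\le D_{\mathcal F}(w)\,\|e\|_{\mathcal F^*}.$$

*Conversely, if $\Psi(w,e)=D(w)\|e\|_{\mathcal F^*}$ is attainable, then $D(w)\ge D_{\mathcal F}(w)$ for every weight $w$. Moreover,*

$$D_{\mathcal F}(w)\le2\|w\|_{\mathcal F},\qquad D_{L^1}(w)\le2,\qquad D_{L^2}(w)=\|w-1\|_2,\qquad D_{L^\infty}(w)\le\|w\|_\infty.$$

*Proof.* See Section A.3.

An estimator that attains $\Gamma$ thus has, in each norm, the best factor available to any estimator designed for that norm. The choice $\mathcal F=L^1$ settles the case left open by Miyaguchi (2022). The approximation term is then at most $2C\min_X\|\Delta X\|_\infty$, and mismatch affects only the vanishing remainder.

## 4 Algorithms

### 4.1 Why One Score Is Not Enough

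Let $H=1$ and $w=b1_A$, where $\mu(A)=1/b$. Suppose two candidates have errors $\epsilon$ and $\frac12\epsilon\sqrt b\,1_A$. Least squares eventually selects the second, whose OPE error exceeds that of the first by the factor $\sqrt b/2$. This is the amplification studied by Amortila et al. (2024).

Changing the score or mixing the candidates cannot serve all norms. Take errors $\epsilon1_{A^c}$ and $\frac121_A$, where $\mu(A)=\epsilon^2$. A mixture with weight at least $1/2$ on the first has $L^1$ error of order $\epsilon$, while the best candidate has $\epsilon^2/2$. Any other mixture has $L^4$ error of order $\sqrt\epsilon$, while the best has at most $\epsilon$. The way candidates are combined must therefore vary with the state.

### 4.2 Shifted Quantile Aggregation (SQA)

We describe SQA for a sequence of $m$ regression rounds. Before round $t$, candidate functions $f_{t,1},\dots,f_{t,K}:\mathcal U\to[0,1]$ are determined by the past. Then $u_t\sim\mu$ is drawn independently of the past, together with a label $y_t\in[0,1]$. We write $\mathbb E[y_t\mid\text{past},u_t]=f_t^\circ(u_t)$.

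Let $N$ be the least power of two that is at least $\max(2,\sqrt m)$. A *test* is a tuple $i=(k,j,o,\lambda)$ with integers $1\le k\le K$ and $-N-1\le j\le N$, an offset $o\in\{0,1\}$, and a rate $\lambda\in\{1/2,1/4,\dots,1/N\}$. There are $M=4K(N+1)\log_2N$ tests. Set

$$\psi_{t,i}(u,q)=\mathrm{clip}_{[0,1]}\big(N(q-f_{t,k}(u))-j\big)-o.$$

A test with $o=0$ bets that the forecast is too high where it exceeds candidate $k$ by more than about $j/N$. A test with $o=1$ bets that it is too low on the complement.

> **Algorithm 1 (SQA).** Start with $W_{1,i}=1$ for all tests. For $t=1,\dots,m$:
>
> 1. Let $G_t(u,q)=\sum_iW_{t,i}\,\lambda_i\,\psi_{t,i}(u,q)$.
> 2. Let $\hat f_t(u)$ be the least $q\in[0,1]$ with $G_t(u,q)\ge0$, or $1$ if there is none.
> 3. Observe $(u_t,y_t)$ and put $z_{t,i}=\psi_{t,i}(u_t,\hat f_t(u_t))\,(\hat f_t(u_t)-y_t)$.
> 4. Update $W_{t+1,i}=W_{t,i}(1+\lambda_iz_{t,i})$.

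The forecast is a smoothed weighted quantile of the shifted values $f_{t,k}(u)+j/N$.

To state the guarantee, hold the data fixed. Let $\tilde{\mathbb E}$ average over three independent variables: $t$ uniform on $\{1,\dots,m\}$, $u\sim\mu$, and $\theta$ uniform on $[0,1)$. On this space define

$$\hat e=\hat f_t(u)-f_t^\circ(u),\qquad e_k=f_{t,k}(u)-f_t^\circ(u).$$

For $\delta\in(0,1)$, put

$$\rho(m,\delta)=7\sqrt{\frac{\ln(3m)\,\ln(M^2/\delta)}{m}}.$$

**Proposition 4 (Error decomposition).** *With probability at least $1-\delta$, the following holds for every $k$. There are finitely many finite-valued variables $Z_l$ and convex weights $\alpha_l$ such that*

$$\hat e=\sum_l\alpha_l\big(e_k-\tilde{\mathbb E}[e_k\mid Z_l]\big)+\xi,\qquad|\xi|\le2,\quad\|\xi\|_2\le\rho(m,\delta).\tag{2}$$

*Consequently, for all $w\in L^1(\mu)$ simultaneously,*

$$|\tilde{\mathbb E}[w\hat e]|\le\min_k\Gamma(w,e_k)+\varphi_w(\rho(m,\delta)).\tag{3}$$

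*Proof.* See Section A.1.

The identity (2) does not refer to any norm for the candidate's error, which is why one run serves every norm. It also determines the optimal aggregation constants in ordinary regression. Let

$$c_p=\sup_e\frac{\|e-\mathbb Ee\|_p}{\|e\|_p},$$

where $e$ ranges over nonzero bounded random variables. This constant was computed by Franchetti (1990). In particular, $c_1=2$ and $c_2=1$.

**Corollary 5 (Optimal aggregation in every $L^p$).** *Suppose the pairs $(u_t,y_t)$ are i.i.d. and the candidates do not depend on $t$. Let $\bar f=\frac1m\sum_t\hat f_t$. With probability at least $1-\delta$, for all $1\le p<\infty$,*

$$\|\bar f-f^\circ\|_p\le c_p\min_k\|f_k-f^\circ\|_p+2\rho(m,\delta)^{\min(1,2/p)}.$$

*For each $p$, no estimator has expected error bounded with a smaller constant and a uniformly vanishing remainder, even when $K=2$.*

*Proof.* See Section A.3.

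### 4.3 Finite Time Horizon

> **Algorithm 2 (FQE-SQA).** Split the data into $H$ batches of size $m=\lfloor n/H\rfloor\ge1$, and set $\hat Q_0=0$. For $h=1,\dots,H$:
>
> 1. Run SQA on batch $h$, with candidates $X\hat Q_{h-1}/C_h$ for $X\in\mathcal X$ and labels $(r+\gamma\hat Q_{h-1}(u'))/C_h$.
> 2. Set $\hat Q_h=\frac{C_h}{m}\sum_t\hat f_t$.
>
> Return $\hat Q_H$.

**Proposition 6 (Guarantee for FQE-SQA).** *Let $\rho=\rho(m,\delta/H)$. With probability at least $1-\delta$,*

$$|\Delta J(\hat Q_H)|\le\sum_{h=1}^H\gamma^{h-1}\Big\{\min_{X\in\mathcal X}\Gamma\big(w_h,\Delta X\hat Q_{H-h}\big)+C\varphi_{w_h}(\rho)\Big\}.$$

*Proof.* See Section A.3.

This is stronger than Definition 2 requires. The best candidate may change with $h$, and its error matters only at the function it is applied to.

If a single configuration is wanted, choose the $\hat X$ whose estimate $J(Q^X)$ is closest to $J(\hat Q_H)$. By the triangle inequality,

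$$|\Delta J(Q^{\hat X})|\le\min_X|\Delta J(Q^X)|+2|\Delta J(\hat Q_H)|.$$

### 4.4 Infinite Time Horizon

Let $H=\infty$ and $\gamma<1$, so that $C=1/(1-\gamma)$. Put $w=(1-\gamma)\sum_h\gamma^{h-1}w_h$. We use the iterate averaging of Miyaguchi (2022). Since SQA allows the target to change in every round, one transition per iteration suffices.

> **Algorithm 3 (SQA-FP).** Set $Q_1=0$ and run SQA for $n$ rounds. In round $t$, use the candidates $XQ_t/C$ and the label $(r_t+\gamma Q_t(u_t'))/C$, and set $Q_{t+1}=C\hat f_t$. Return $\bar Q=\frac1n\sum_{t=1}^nQ_t$.

**Proposition 7 (Guarantee for SQA-FP).** *Let $e^X=(\Delta XQ_t)(u)$, where $t$ is uniform on $\{1,\dots,n\}$ and $u\sim\mu$. With probability at least $1-\delta$,*

$$|\Delta J(\bar Q)|\le C\min_{X\in\mathcal X}\Gamma(w,e^X)+C^2\varphi_w(\rho(n,\delta))+\frac{C^2}{n}.$$

*For all conjugate exponents $p,q\in[1,\infty]$, the first term is at most $CD_{L^q}(w)\min_X\|\Delta X\|_p$.*

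*Proof.* See Section A.4.

By Proposition 2, the first term is sharp.

### 4.5 Removing the Choice of Kernel

A kernel carries prior knowledge about $w$, so the criterion of KLM is not invariant. Such knowledge can be added to SQA without choosing among kernels.

Take a finite list of kernels with $\kappa(u,u)\le1$. For each, maintain a function $g_t^\kappa$ in the unit ball of its reproducing kernel Hilbert space $\mathcal F_\kappa$:

$$g_1^\kappa=0,\qquad g_{t+1}^\kappa=\mathrm{Proj}\big(g_t^\kappa+m^{-1/2}(\hat f_t(u_t)-y_t)\,\kappa(u_t,\cdot)\big).$$

Add the tests $i=(\kappa,\lambda)$ with $\psi_{t,i}(u,q)=g_t^\kappa(u)$, and count them in $M$.

**Proposition 8 (SQA with kernels).** *Fix functions $g_h\in\mathcal F_{\kappa_h}$, with each $\kappa_h$ in the list. They need not be known to the algorithm. Let $\rho=\rho(m,\delta/H)$. With probability at least $1-2\delta$, Algorithm 2 with the added tests satisfies the bound of Proposition 6 and*

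$$|\Delta J(\hat Q_H)|\le\sum_{h=1}^H\gamma^{h-1}\Big\{\min_X\Gamma\big(w_h-g_h,\Delta X\hat Q_{H-h}\big)+C\varphi_{w_h-g_h}(\rho)+C\rho\|g_h\|_{\mathcal F_{\kappa_h}}\Big\}.$$

*Proof.* See Section A.5.

Whenever the KLM bound in Table 1 is finite for a listed kernel, we may take $g_h=w_h$. The approximation term then disappears.

### 4.6 Comparison of Algorithms

**Mismatch and misspecification.** RM and KLM trade tolerance of one against tolerance of the other. SQA obtains the best balance over all invariant norms and all listed kernels.

**Time complexity.** FQE-SQA makes $HK$ operator calls, compared with $HK^2$ for RM. Evaluating $\hat f_t(u)$ requires solving a monotone piecewise linear equation with $O(K\sqrt m)$ pieces, so the remaining work is polynomial in $n$ and $K$. SQA-FP makes $nK$ calls. This is independent of $C$, but for large $n$ it exceeds the number made by the fixed-point version of RM.

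**Hyperparameters.** The grid depends only on the sample size. SQA takes no norm, misspecification level, coverage bound or confidence level as input.

## 5 Related Work

Farahmand and Szepesvári (2011) and Zitovsky et al. (2023) select value functions by regressing Bellman targets. Like RM, these methods are based on squared error. The tournaments of Zhang and Jiang (2021), Liu et al. (2025) and van der Laan et al. (2026) accept arbitrary Q-functions, so they apply more broadly than SQA. Their guarantees need more than Assumption 1, such as stronger coverage, matrix conditioning, coercivity or an estimated occupancy ratio. Liu et al. (2025) also give model-based selectors, analyzed under realizability. Amortila et al. (2023) study optimal approximation factors for linear value estimation, one norm at a time.

The closest result to our supremum-norm case is that of Amortila et al. (2024). They avoid amplification of uniform misspecification, up to a constant factor, by comparing predictors only where they differ by more than a threshold. Our tests build on that idea. For other individual norms, Lecué and Rigollet (2014) obtain constant one in $L^2$. Goldenshluger (2009) obtains factor 3 for a prescribed $L^p$ norm in Gaussian models, and Bousquet et al. (2019) show that 2 is optimal for density estimation in total variation. To our knowledge, neither the least attainable criterion nor exact simultaneous optimality over invariant norms was known.

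Several of our tools are borrowed.

- The forecast is defensive forecasting (Vovk et al., 2005), with the product update of Cesa-Bianchi et al. (2007).
- The tests are a weak form of multicalibration (Hébert-Johnson et al., 2018). Okoroafor et al. (2025) used threshold tests to obtain root-$n$ rates for omniprediction (Gopalan et al., 2022). Omniprediction concerns losses against observed labels, whereas our criteria concern the unobserved error $f_k-f^\circ$.
- Proposition 8 combines our decomposition with the robustness to covariate shift noted by Kim et al. (2022).
- When $\mathbb E[y\mid d]$ is monotone, the exact case of Lemma 9 is a finite version of a representation in Kleiner et al. (2021).
- The optimization defining $\Gamma$ is the disclosure problem of Rayo and Segal (2010), taken in both directions.
- Hiding structure below the resolution of the sample is a familiar lower-bound device (Robins and Ritov, 1997; Foster et al., 2022).

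## 6 Conclusion

Hyperparameter selection for FQE has a tightest invariant criterion, and one algorithm attains it without tuning. The choice among invariant norms can therefore be dropped at no cost in the approximation term.

Our optimality claim concerns that term. We do not claim that the logarithmic and horizon factors of the remainder are optimal. The analysis assumes independent transitions and candidates that act as operators, and we have not evaluated SQA empirically. Dependent data and cheaper infinite-horizon iterations are natural next steps.

## References

Amortila, P., Cao, T., and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*.

Amortila, P., Jiang, N., and Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. *ICML*.

Bennett, C. and Sharpley, R. (1988). *Interpolation of Operators*. Academic Press.

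Bousquet, O., Kane, D., and Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.

Farahmand, A. and Szepesvári, C. (2011). Model selection in reinforcement learning. *Machine Learning*.

Foster, D., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

Franchetti, C. (1990). The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Boll. Un. Mat. Ital. B*.

Goldenshluger, A. (2009). A universal procedure for aggregating estimators. *Annals of Statistics*.

Gopalan, P., Kalai, A., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. *ITCS*.

Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

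Kim, M., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*.

Kleiner, A., Moldovanu, B., and Strack, P. (2021). Extreme points and majorization: Economic applications. *Econometrica*.

Le, H., Voloshin, C., and Yue, Y. (2019). Batch policy learning under constraints. *ICML*.

Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Annals of Statistics*.

Liu, P., Zhao, L., Agarwal, S., Liu, J., Huang, A., Amortila, P., and Jiang, N. (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. *NeurIPS*.

Miyaguchi, K. (2022). Hyperparameter selection methods for fitted Q-evaluation with error guarantee. arXiv:2201.02300.

Okoroafor, P., Kleinberg, R., and Kim, M. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.

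Rayo, L. and Segal, I. (2010). Optimal information disclosure. *Journal of Political Economy*.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.

van der Laan, L., Syrgkanis, V., and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Zhang, S. and Jiang, N. (2021). Towards hyperparameter-free policy selection for offline reinforcement learning. *NeurIPS*.

Zitovsky, J., de Marchi, D., Agarwal, R., and Kosorok, M. (2023). Revisiting Bellman errors for offline model selection. *ICML*.

## A Proofs

### A.1 Proof of Proposition 4

The main tool is the following lemma. It shows that one-sided monotone tests already force a forecast to be close to an average of conditional expectations.

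**Lemma 9 (Pooling).** *Let $d$ be finite-valued, $y\in L^2$ and $\epsilon\ge0$. Suppose that*

$$\mathbb E[\psi(d)(d-y)]\le\epsilon\|\psi(d)\|_2$$

*for every nondecreasing $\psi$. Then there is a finite convex combination $\Pi=\sum_l\alpha_l\mathbb E[\,\cdot\mid Z_l]$, with each $Z_l$ a function of $d$, such that $\|d-\Pi y\|_2\le\epsilon$.*

*Proof.* First let $\epsilon=0$. We use induction on the number of values that $d$ takes with positive probability. Put $b=d-\mathbb E[y\mid d]$.

Suppose $b$ is a nondecreasing function of $d$, as it is when $d$ is constant. Taking $\psi(d)=b$ gives $\mathbb Eb^2=\mathbb E[b(d-y)]\le0$. Hence $d=\mathbb E[y\mid d]$, and we are done.

Otherwise, let $\tau$ be the largest number for which $d'=d+\tau b$ is a nondecreasing function of $d$. Then $0<\tau<\infty$. Two adjacent values merge at $\tau$, so $d'$ takes fewer values than $d$. For nondecreasing $\psi$, the variable $\psi(d')$ is a nondecreasing function of $d$. Therefore

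$$\mathbb E[\psi(d')(d'-y)]=(1+\tau)\,\mathbb E[\psi(d')\,b]=(1+\tau)\,\mathbb E[\psi(d')(d-y)]\le0.$$

By induction, $d'=\Pi'y$ for an operator $\Pi'$ of the required form. The identity

$$d=\frac{1}{1+\tau}\,d'+\frac{\tau}{1+\tau}\,\mathbb E[y\mid d]$$

completes the case $\epsilon=0$.

For general $\epsilon$, let $\zeta$ be the $L^2$ projection of $d-y$ onto the closed convex cone of nondecreasing functions of $d$. The projection satisfies

$$\|\zeta\|_2^2=\mathbb E[\zeta(d-y)],\qquad\mathbb E[\psi(d)(d-y-\zeta)]\le0\quad\text{for all nondecreasing }\psi.$$

The first relation and the hypothesis give $\|\zeta\|_2\le\epsilon$. By the second, the exact case applies to $y+\zeta$, so $d=\Pi(y+\zeta)$. Hence $\|d-\Pi y\|_2=\|\Pi\zeta\|_2\le\epsilon$. ∎

We now prove the proposition. Put $L=\ln(M^2/\delta)$ and $\eta=\sqrt{L/m}$. Since $L\ge1$, we have $\eta\ge m^{-1/2}\ge1/N$.

**Step 1: no test gains much.** The function $G_t(u,\cdot)$ is continuous. At $q=\hat f_t(u)$, one of three cases holds:

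- $G_t(u,q)=0$;
- $q=0$ and $G_t(u,q)\ge0$;
- $q=1$ and $G_t(u,q)<0$.

In each case $G_t(u,q)(q-y)\le0$ for every $y\in[0,1]$. Thus $\sum_iW_{t,i}$ never increases. The weights stay positive because $|\lambda_iz_{t,i}|\le1/2$. It follows that every test satisfies

$$\prod_{t=1}^m(1+\lambda_iz_{t,i})\le M.\tag{4}$$

Fix a test, drop its index, and let $\mathbb E_t$ condition on the rounds before $t$. The product

$$\prod_{t=1}^m\frac{(1+\lambda z_t)^{-1}}{\mathbb E_t(1+\lambda z_t)^{-1}}$$

has mean one. By Markov's inequality, it is at most $M/\delta$ with probability at least $1-\delta/M$. On that event, (4) gives $\prod_t\mathbb E_t(1+\lambda z_t)^{-1}\ge\delta/M^2$.

For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Taking logarithms yields

$$\lambda\sum_t\mathbb E_tz_t\le2\lambda^2\sum_t\mathbb E_tz_t^2+L.$$

Write $\psi_i$ for the variable $\psi_{t,i}(u,\hat f_t(u))$ under $\tilde{\mathbb E}$. By a union bound, with probability at least $1-\delta$, all tests satisfy

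$$\tilde{\mathbb E}[\psi_i\hat e]\le2\lambda_i\,\tilde{\mathbb E}\psi_i^2+\eta^2/\lambda_i.\tag{5}$$

We work on this event from now on.

**Step 2: tail events.** Fix $k$ and set

$$d_0=\hat e-e_k=\hat f_t(u)-f_{t,k}(u),\qquad d=\lfloor Nd_0+\theta\rfloor/N.$$

Then $|d-d_0|\le1/N$ and $Nd\in\{-N,\dots,N\}$. Also,

$$\tilde{\mathbb P}(Nd\ge j+1\mid t,u)=\mathrm{clip}_{[0,1]}(Nd_0-j).$$

Let $A$ be an event $\{d\ge x\}$ with $\sigma=1$, or an event $\{d\le x\}$ with $\sigma=-1$. The conditional mean of $\sigma1_A$ given $(t,u)$ equals $\psi_i$ for suitable $j$ and $o$. With $p=\tilde{\mathbb P}(A)$, inequality (5) therefore gives

$$\sigma\,\tilde{\mathbb E}[1_A\hat e]\le2\lambda p+\eta^2/\lambda$$

for every rate $\lambda$ in the grid. We claim that

$$\sigma\,\tilde{\mathbb E}[1_A\hat e]\le\omega(p):=\min\{p,\,3\eta\sqrt p\}.\tag{6}$$

The bound by $p$ follows from $|\hat e|\le1$, and it suffices when $p\le9\eta^2$. Otherwise $1/N\le\eta/\sqrt p<1/3$. The grid then contains some $\lambda=c\eta/\sqrt p$ with $c\in[1/2,1]$. Since $2c+1/c\le3$, the claim follows.

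**Step 3: monotone functions.** Let $V\ge0$ have decreasing rearrangement $V^*$. By Fubini's theorem and the Cauchy–Schwarz inequality,

$$\int_0^\infty\omega\big(\tilde{\mathbb P}(V>x)\big)\,dx=\int_0^1V^*(p)\,\omega'(p)\,dp\le\|V\|_2\,\|\omega'\|_{L^2(0,1)}.$$

The derivative $\omega'$ equals $1$ below $9\eta^2$ and $3\eta/(2\sqrt p)$ above it. Hence

$$\|\omega'\|_{L^2(0,1)}^2\le9\eta^2+\tfrac94\eta^2\ln m\le9\eta^2\ln(3m).$$

For nondecreasing $\psi$, write

$$\psi(d)=\int_0^\infty1\{\psi(d)>x\}\,dx-\int_0^\infty1\{\psi(d)<-x\}\,dx.$$

The events in the first integral are upper tails of $d$, and those in the second are lower tails. Apply (6) to each, and use $\|\psi(d)_+\|_2+\|\psi(d)_-\|_2\le\sqrt2\,\|\psi(d)\|_2$. This gives

$$\tilde{\mathbb E}[\psi(d)\hat e]\le\epsilon_0\|\psi(d)\|_2,\qquad\epsilon_0=3\sqrt2\,\eta\sqrt{\ln(3m)}.$$

**Step 4: the decomposition.** Since $d+e_k=\hat e+(d-d_0)$, Lemma 9 applies with $y=-e_k$ and $\epsilon=\epsilon_0+1/N$. It provides $\Pi$ with $\|d+\Pi e_k\|_2\le\epsilon_0+1/N$.

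Put $\xi=d_0+\Pi e_k$. Then $\hat e=e_k-\Pi e_k+\xi$ and $|\xi|\le2$. Moreover,

$$\|\xi\|_2\le\epsilon_0+2/N\le(3\sqrt2+2)\,\eta\sqrt{\ln(3m)}\le\rho(m,\delta).$$

This proves (2). Multiplying by $w$ and taking expectations gives (3). ∎

### A.2 Proof of Proposition 2

Let $\mathcal Z$ be the set of values of $Z$ with positive probability. For $z\in\mathcal Z$, put

$$b_z=\mathbb E[w1\{Z=z\}],\qquad\bar e(z)=\mathbb E[e\mid Z=z],\qquad\Lambda_z=\mathbb P((w,e)\in\cdot\,,\,Z=z).$$

Write $\beta=\mathbb E[w(e-\bar e(Z))]$.

**Step 1: realizing the law on a circle.** Let $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure $\ell$. For each $z$, we construct a measure $\mu_z$ on $\mathbb T$ and a map $(w_z,e_z):\mathbb T\to[0,\infty)\times[-\frac14,\frac14]$. The map will send $\mu_z$ to $\Lambda_z$ and satisfy $w_z\mu_z=b_z\ell$.

Fix a Lebesgue-null Cantor set with an atomless probability measure $\chi$. We use the fact that an atomless probability measure can be mapped to any Borel law on $\mathbb R^2$.

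- Off the Cantor set, let $(w_z,e_z)$ map $\ell$ to the size-biased law $w\Lambda_z/b_z$, with $w_z>0$. Set $\mu_z=b_z\ell/w_z$ there.
- On the Cantor set, let $(w_z,e_z)$ map $\chi$ to $\Lambda_z(\cdot\mid w=0)$, with $w_z=0$. Set $\mu_z=\Lambda_z(w=0)\,\chi$ there.

If either part has zero mass, set $\mu_z=0$ on it and define the map arbitrarily. Both required properties follow directly.

**Step 2: the family.** Take an integer $F\ge n^2/\epsilon$. There is one action, and the state space is $\mathcal Z\times\{1,\dots,F\}\times\mathbb T$. The initial state and every next state have the law

$$\nu=\sum_zb_z\,\delta_z\otimes\mathrm{Unif}\{1,\dots,F\}\otimes\ell.$$

The two candidates are

$$(X_\pm f)(z,i,x)=\tfrac12\pm\bar e(z)+\gamma\,\mathbb E_\nu f.$$

A member of the family is indexed by a sign $\sigma$ and rotations $\vartheta\in\mathbb T^F$. To draw from its data distribution $\mu$, draw $(z,x)$ from $\sum_z\delta_z\otimes\mu_z$, draw $i$ uniformly and independently, and return $(z,i,x+\vartheta_i)$. Define

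$$\tilde w(z,i,x)=w_z(x-\vartheta_i),\qquad\tilde e(z,i,x)=e_z(x-\vartheta_i).$$

The reward is Bernoulli with mean $\frac12+\sigma(\bar e(z)-\tilde e)$, which lies in $[0,1]$.

Under $\mu$, the triple $(\tilde w,\tilde e,z)$ has the law of $(w,e,Z)$. Rotation invariance of $\ell$ gives $\tilde w\mu=\nu$, so $w_h=\tilde w$ for all $h$. Also $\Delta X_\sigma f=\sigma\tilde e$ for all $f$. This proves the first claim. The policy value is

$$J_\sigma=C\big(\tfrac12-\sigma\beta\big),$$

whatever the rotations are.

**Step 3: indistinguishability.** Draw $\vartheta$ uniformly. Let $E$ be the event that the $n$ sampled states $u$ have distinct indices $i$. Its probability does not depend on $\sigma$ and is at least $1-n^2/F\ge1-\epsilon$.

Condition on any distinct indices. The observed positions $x+\vartheta_i$ are then independent and uniform. They are also independent of the labels $z$ and the rewards. Given its label $z$, each reward is Bernoulli with mean $1/2$, because $\mathbb E[\bar e(Z)-e\mid Z]=0$. The next states are independent draws from $\nu$. Hence the conditional law of the data given $E$ is the same for both signs.

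Every real number $\hat J$ satisfies $|\hat J-J_+|+|\hat J-J_-|\ge2C|\beta|$. The risk averaged over $\sigma$ and $\vartheta$ is therefore at least $(1-\epsilon)C|\beta|$. Some member has at least this risk. ∎

### A.3 Proofs for Finite Horizon and Regression

**Proof of Proposition 6.** Condition on the batches before batch $l$. The candidates and the target $f^\circ=B_\pi\hat Q_{l-1}/C_l$ are then fixed across rounds, and the candidates and labels lie in $[0,1]$. For any function $w$ on $\mathcal U$, the pair $(w,e_k)$ thus has the same law as $(w,\Delta X_k\hat Q_{l-1}/C_l)$ under $\mu$.

Apply (3) and use the homogeneity of $\Gamma$. With probability at least $1-\delta/H$, for all $w\in L^1(\mu)$,

$$\big|\mathbb E_\mu[w(\hat Q_l-B_\pi\hat Q_{l-1})]\big|\le\min_X\Gamma(w,\Delta X\hat Q_{l-1})+C_l\,\varphi_w(\rho).$$

Take a union bound over $l$. Then substitute $l=H-h+1$ and $w=w_h$ in (1). ∎

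**Proof of Theorem 1.** The functional $\Gamma$ depends only on the joint law and is even in $e$. Apply Proposition 6 with $\delta=1/(n+1)$. Since $|\Delta J(\hat Q_H)|\le C$ always,

$$\mathbb E|\Delta J(\hat Q_H)|\le\min_X\mathcal C_\Gamma(X)+C\sum_h\gamma^{h-1}\varphi_{w_h}(\rho)+\frac{C}{n+1}.$$

Here $\rho\to0$, so the remainder is of the kind required by Definition 2.

Conversely, let $\Psi$ be attainable, and fix $(w,e,Z)$ with $|e|\le1/4$. Every problem in Proposition 2 has $\min_X\mathcal C_\Psi(X)\le C\Psi(w,e)$. All these problems share one remainder sequence, because $K=2$ and the law of the weights is fixed. Thus

$$(1-\epsilon)\,C\,\big|\mathbb E[w(e-\mathbb E[e\mid Z])]\big|\le C\Psi(w,e)+R_n.$$

Let $n\to\infty$ and $\epsilon\to0$, and take the supremum over $Z$. This gives $\Psi(w,e)\ge\Gamma(w,e)$. For homogeneous $\Psi$, rescaling removes the restriction on $|e|$. Finally, any $\Psi\ge\Gamma$ is attained by the estimator that attains $\Gamma$. ∎

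**Proof of Proposition 3.** We have

$$\mathbb E[w(e-\mathbb E[e\mid Z])]=\mathbb E[(w-\mathbb E[w\mid Z])\,e],$$

so Hölder's inequality gives the first claim.

Suppose $D(w)\|e\|_{\mathcal F^*}$ is attainable. By Theorem 1, $\mathbb E[(w-\mathbb E[w\mid Z])e]\le D(w)$ for every $Z$ and every bounded $e$ with $\|e\|_{\mathcal F^*}\le1$. Taking the supremum over $e$ and then over $Z$ gives $D(w)\ge D_{\mathcal F}(w)$.

Contractivity gives $D_{\mathcal F}(w)\le2\|w\|_{\mathcal F}$, and $\|w\|_1=1$. In $L^2$, the mean conditional variance is largest when $Z$ is constant. In $L^\infty$, both $w$ and $\mathbb E[w\mid Z]$ lie in $[0,\|w\|_\infty]$. ∎

**Proof of Corollary 5.** Applying the definition of $c_p$ on each atom of $Z_l$ gives $\|e_k-\tilde{\mathbb E}[e_k\mid Z_l]\|_p\le c_p\|e_k\|_p$. Since $\bar f-f^\circ=\tilde{\mathbb E}[\hat e\mid u]$, equation (2) yields

$$\|\bar f-f^\circ\|_p\le c_p\|e_k\|_p+\|\xi\|_p.$$

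The last term is at most $\rho(m,\delta)$ for $p\le2$, and at most $2^{1-2/p}\rho(m,\delta)^{2/p}$ for $p>2$.

For the lower bound, use Section A.2 with $n=m$, $H=1$, $w=1$ and $Z$ constant. Then $\mu$ is uniform. The regression function is $f_\sigma^\circ=\frac12+\sigma(\mathbb Ee-\tilde e)$, and one candidate has error $\|e\|_p$.

Let $U$ be the set of states whose index $i$ is not sampled. On $E$, we have $\mu(U)=1-m/F\ge1-\epsilon$. Given $E$, the data and the unsampled rotations have the same joint law under both signs. Every function $\hat f$ satisfies

$$\|(\hat f-f_+^\circ)1_U\|_p+\|(\hat f-f_-^\circ)1_U\|_p\ge2\mu(U)^{1/p}\,\|e-\mathbb Ee\|_p.$$

Some member therefore has expected error at least $(1-\epsilon)^2\|e-\mathbb Ee\|_p$. Letting $m\to\infty$ and $\epsilon\to0$ shows that any valid constant is at least $\|e-\mathbb Ee\|_p/\|e\|_p$. This ratio is invariant under scaling, so the constant is at least $c_p$. ∎

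### A.4 Proof for Infinite Horizon

**Proof of Proposition 7.** Since $1+\gamma C=C$, all candidates and labels lie in $[0,1]$. The function $Q_t$ is determined before round $t$. Hence Proposition 4 applies with $m=n$ and $f_t^\circ=B_\pi Q_t/C$. With probability at least $1-\delta$, it gives

$$\Big|\frac1n\sum_{t=1}^n\mathbb E_\mu[w(Q_{t+1}-B_\pi Q_t)]\Big|\le\min_X\Gamma(w,e^X)+C\varphi_w(\rho(n,\delta)).$$

The telescoping argument behind (1) gives $\Delta J(Q)=C\,\mathbb E_\mu[w(Q-B_\pi Q)]$ for every bounded $Q$. Because $B_\pi$ is affine,

$$\bar Q-B_\pi\bar Q=\frac1n\sum_{t=1}^n(Q_{t+1}-B_\pi Q_t)+\frac{Q_1-Q_{n+1}}{n}.$$

The last term is bounded by $C/n$, and $\mathbb E_\mu w=1$. This proves the first claim. The second follows from Proposition 3 and $\|e^X\|_p\le\max_t\|\Delta XQ_t\|_p\le\|\Delta X\|_p$. ∎

### A.5 Proof for Kernels

**Proof of Proposition 8.** The added tests are determined by the past, continuous in $q$, and bounded by one. The proof of Proposition 4 is therefore unchanged.

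Consider one batch, with $\delta/H$ in place of $\delta$ in the definition of $\eta$. Fix a kernel and write $v_t=\hat f_t(u_t)-y_t$. By (4) and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\frac1m\sum_tg_t^\kappa(u_t)\,v_t\le\lambda+\eta^2/\lambda$$

for every rate $\lambda$ in the grid. If $\eta<1$, the grid contains a rate in $[\eta/2,\eta]$, so the left side is at most $3\eta$. If $\eta\ge1$, the same bound is trivial.

Let $\|g\|_{\mathcal F_\kappa}\le1$. Since projection is nonexpansive,

$$\|g_{t+1}^\kappa-g\|_{\mathcal F_\kappa}^2\le\|g_t^\kappa-g\|_{\mathcal F_\kappa}^2-2m^{-1/2}\big(g(u_t)-g_t^\kappa(u_t)\big)v_t+1/m.$$

Summing gives $\sum_t(g(u_t)-g_t^\kappa(u_t))v_t\le\sqrt m$. Applying this to both $g$ and $-g$, we obtain $|\frac1m\sum_tg(u_t)v_t|\le4\eta$.

Now fix $g$. By the Azuma–Hoeffding inequality, this average is within $\sqrt2\,\eta$ of $\tilde{\mathbb E}[g\hat e]$ with probability at least $1-\delta/H$. After rescaling, each fixed $g\in\mathcal F_\kappa$ thus satisfies $|\tilde{\mathbb E}[g\hat e]|\le\rho\|g\|_{\mathcal F_\kappa}$ with that probability.

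In batch $H-h+1$, apply this bound to $g_h$ and apply (3) to $w_h-g_h$. Add the two bounds, take a union bound over the batches, and substitute in (1). ∎
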